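\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newcommand{\C}{\mathcal{C}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Proba}{\mathrm{P}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{\bf Identification of proportional hazards cure models under dependent censoring, with follow-up beyond the cure threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the proportional hazards mixture cure model when the censoring time depends on the survival time and has an unspecified conditional distribution. We assume that there is a finite, unknown cure threshold, that events near it are observed with probability bounded away from zero, and that the earliest events are observed with probability tending to one. With no further restriction on the dependence, the latency hazard ratios are identified, and the incidence is identified up to one multiplicative constant. A logistic link determines this constant if, for instance, one influential covariate takes three values with the others held fixed. If in addition the copula belongs to a given Gaussian, Frank, Clayton, Gumbel or Joe family, and some censoring precedes the threshold, then the baseline hazard, the censoring distribution and an arbitrary covariate-dependent association parameter are identified too. For the Frank and survival Clayton families, two groups suffice, without any link, for generic censoring distributions. Counterexamples show that the threshold, the condition at the origin and the cure fraction itself cannot be dropped. For finitely supported covariates and the Frank, Joe and survival Clayton families, we construct an estimator that is asymptotically normal at rate $\sqrt n$.
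\end{abstract}

\section{Introduction}\label{sec1}

In many clinical studies, patients leave for reasons connected with their prognosis. The survival time $T$ and the censoring time $C$ are then dependent, and without further assumptions the data do not determine the law of $T$ (Tsiatis \cite{Tsiatis}). One remedy is to take the copula of $(T,C)$ as known, as in Zheng and Klein \cite{ZK} and Rivest and Wells \cite{RW}. To learn the dependence from the data, one usually models the censoring. Heckman and Honor\'e \cite{HH} impose a regression structure on both times. Czado and Van Keilegom \cite{CVK} use two parametric margins, and Deresa and Van Keilegom \cite{DeVK} combine a Cox model for $T$ with a parametric model for $C$. Hiabu et al.\ \cite{HLW}, Shih et al.\ \cite{SLW} and Tedesco \cite{Tedesco} use covariates that are excluded from one margin. Lo and Wilke \cite{LW} leave the law of $C$ free within an Archimedean family; we return to their result in Section \ref{sec3}. With neither the law of $C$ nor the copula specified, Willems et al.\ \cite{WBVK} obtain bounds on regression coefficients.

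A second common feature of survival data is that some subjects never experience the event. The standard model for this is the logistic/Cox mixture cure model (Kuk and Chen \cite{KC}, Sy and Taylor \cite{ST}). It has a logistic regression for the probability of being susceptible, called the \textit{incidence}, and a Cox regression for the survival of the susceptibles, called the \textit{latency}. Its identifiability under independent censoring was studied by Li et al.\ \cite{LTS}. In that case no model for $C$ is needed.

Much less is known when the two features occur together. Li et al.\ \cite{LTG} take the copula as known, and Othus et al.\ \cite{OLT} use inverse probability of censoring weights. Delhelle and Van Keilegom \cite{DVK} identify the cure fraction and the association in a fully parametric model with a finite cure threshold. Delhelle et al.\ \cite{DEVK} add covariates and remove the threshold for certain margins, but all components remain parametric. The choice of margins matters: in the breast cancer analysis of \cite{DVK}, the Frank copula gives a Kendall's tau of $-0.36$ with Weibull margins and of $0.43$ with log-normal margins. That paper closes by asking when the logistic/Cox mixture cure model is identified under dependent censoring.

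We answer this question with the law of $C$ given the covariates left unspecified, and with no exclusion restriction. The key observation concerns the cure threshold. If the last events before it keep a positive chance of being observed, then dependent censoring distorts their frequency only by a bounded factor. Their rate of decay therefore reveals the latency hazard ratio. If the first events escape censoring, they reveal the product of this ratio and the incidence ratio. So both ratios are identified without a copula model, and under a condition on the design a logistic link gives the cure probabilities themselves. Within each of the usual one-parameter copula families, we then show that the cure probability compatible with the data is strictly monotone in the association parameter. This determines the rest of the model. The cure fraction, which complicates the proofs in \cite{DVK}, is thus the source of identification here. We show that the corresponding statement for the Cox model without cure is false.

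Section \ref{sec2} describes the model. Section \ref{sec3} contains the identification results and the counterexamples. Section \ref{sec4} gives a $\sqrt n$-consistent estimator for finitely supported covariates and three copula families. Section \ref{sec5} discusses limitations. All proofs are in the Appendix.

\section{The model}\label{sec2}

We observe $Y=\min(T,C)$, $\Delta=\mathrm I(T\le C)$ and a covariate $X$ with values in $\X\subset\mathbb R^d$. We assume that
\begin{equation}\label{model}
F_T(t|x)=\Proba(T\le t|X=x)=p(x)\big[1-\exp\{-r(x)\Lambda(t)\}\big].
\end{equation}
Here $0<p(x)<1$, $r(x)>0$, and $r(x_0)=1$ at a reference point $x_0\in\X$. The function $\Lambda$ is an increasing bijection from $[0,\tau)$ onto $[0,\infty)$, and equals $\infty$ from the cure threshold $\tau<\infty$ onwards. All of $p,r,\Lambda$ and $\tau$ are unknown. The \textit{logistic/Cox model} is the special case
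\begin{equation}\label{logcox}
p(x)=p_\gamma(x)=\frac1{1+\exp(-\gamma_0-\gamma_1^\top x)},\qquad r(x)=r_\beta(x)=\exp\{\beta^\top(x-x_0)\},
\end{equation}
in which we always suppose that $\X$ lies in no affine hyperplane.

The distribution function $F_C(\cdot|x)$ of $C$ is proper and continuous, with $F_C(0|x)=0$, and is otherwise arbitrary. The joint law is
$$\Proba(T\le t,C\le s|X=x)=\C_x\{F_T(t|x),F_C(s|x)\},$$
where the copula $\C_x$ may depend on $x$ in any way. The data determine
$$H_\delta(t|x)=\Proba(Y\le t,\Delta=\delta|X=x),\quad\delta=0,1,\qquad H=H_0+H_1 .$$
Two models are \textit{equivalent} if they give the same $H_0$ and $H_1$ for all $x\in\X$. With $\pi(t|x)=\Proba(C\ge t|T=t,X=x)$, the chance that an event at time $t$ is observed, we have
\begin{equation}\label{H1}
H_1(t|x)=\int_0^t\pi(s|x)\,dF_T(s|x).
\end{equation}

For the later results we need parametric copula families $\{\C_\theta:\theta\in\Theta\}$. We always take their members to be twice continuously differentiable on $(0,1)^2$ with positive density. Put $D_\theta(u,v)=u+v-\C_\theta(u,v)$. For $0<u\le y<1$, the equation $D_\theta(u,v)=y$ has a unique solution $v=v_\theta(u,y)\in[0,1)$, and we define
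$$G_\theta(u,y)=1-\partial_1\C_\theta\{u,v_\theta(u,y)\}.$$
This function is positive and non-increasing in $y$, with $G_\theta(u,u)=1$. It is continuous on the triangle $0<u<y<1$. If $\C_x=\C_\theta$, then, omitting $x$,
\begin{equation}\label{ode}
H=D_\theta(F_T,F_C)\qquad\text{and}\qquad dH_1=G_\theta(F_T,H)\,dF_T .
\end{equation}
We call the family \textit{ordered} if, whenever $\theta\ne\tilde\theta$, one of $G_\theta$ and $G_{\tilde\theta}$ is strictly smaller than the other throughout this triangle.

As in \cite{DVK}, the rotations of a copula $\K$ by $90$, $180$ and $270$ degrees are
$$v-\K(1-u,v),\qquad u+v-1+\K(1-u,1-v),\qquad u-\K(u,1-v).$$
Thus Clayton(180) is the survival Clayton, or gamma frailty, family. The parameter ranges are $(-1,1)$ for the Gaussian family, $\mathbb R$ for Frank (with independence at $0$), $(0,\infty)$ for Clayton, and $[1,\infty)$ for Gumbel and Joe.

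\section{Identifiability}\label{sec3}

We first determine what is identified without a copula model (Theorem \ref{thm1}). We then identify the whole model for ordered families (Theorem \ref{thm2}), verify that the usual families are ordered (Theorem \ref{thm3}), and examine the role of the assumptions (Theorem \ref{thm4}). We use the following conditions, the first three for every $x\in\X$.
\begin{itemize}
\item[(A1)] $\liminf_{t\uparrow\tau}\pi(t|x)>0$.
\item[(A2)] $\lim_{t\downarrow0}\pi(t|x)=1$.
\item[(A3)] $\C_x=\C_{\theta(x)}$ for a given family and an unknown function $\theta:\X\to\Theta$, and $0<F_C(\tau|x)<1$.
\item[(A4)] In model \eqref{logcox}, $\X$ contains either three collinear points with distinct values of $\gamma_1^\top x$, or points $z,z+a,z+b,z+a+b$ with $\gamma_1^\top a\ne0$ and $\gamma_1^\top b\ne0$.
\end{itemize}

Condition (A1) expresses sufficient follow-up, and it follows from (A3). Condition (A4) holds for a single covariate with three values and a non-zero coefficient. It also holds for a $2\times2$ factorial design with two non-zero coefficients.

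Condition (A2) is one of the hypotheses of \cite[Theorem 3.1]{DVK}. It holds for all margins when $\partial_1\C_x(u,v)\to0$ as $(u,v)\to(0,0)$. This covers the Frank, Joe and three rotated Clayton copulas, and the Gaussian copula with $\theta\le0$; see \cite[Theorem 3.2]{DVK}. For the Gumbel copula and the other Gaussian copulas it is enough that $F_C(t|x)=O\{F_T(t|x)\}$ as $t\downarrow0$. For the unrotated Clayton copula, which is not covered in \cite{DVK}, we have $\partial_1\C_\theta(u,v)\le v/u$, so $F_C(t|x)=o\{F_T(t|x)\}$ is enough.

A tilde marks the components of a second model.

\begin{Theorem}[Identification without a copula model]\label{thm1}
Let $Q(t|x)=H_1(\infty|x)-H_1(t|x)$.
\begin{itemize}
\item[(a)] Under \eqref{model}, (A1) and (A2), we have $\tau=\inf\{t:Q(t|x_0)=0\}$ and
\begin{equation}\label{formulas}
r(x)=\lim_{t\uparrow\tau}\frac{\log Q(t|x)}{\log Q(t|x_0)},\qquad
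\frac{p(x)}{p(x_0)}=\frac1{r(x)}\lim_{t\downarrow0}\frac{H_1(t|x)}{H_1(t|x_0)}.
\end{equation}
Hence two equivalent models satisfying these conditions have $\tilde\tau=\tau$, $\tilde r=r$ and $\tilde p=cp$ for a constant $c>0$.
\item[(b)] If, moreover, both models are logistic/Cox and one of them satisfies (A4), then $\tilde\gamma=\gamma$ and $\tilde\beta=\beta$.
\end{itemize}
\end{Theorem}

In a two-arm trial, part (a) already identifies which arm cures more patients. The two arms may have unrelated censoring distributions and unrelated copulas.

\begin{Theorem}[Identification of the whole model]\label{thm2}
Fix an ordered family, and consider the models \eqref{model} that satisfy (A2) and (A3).
\begin{itemize}
\item[(a)] If two such models are equivalent and have the same incidence at one point of $\X$, then they have the same $p$, $r$, $\Lambda$, $\theta(\cdot)$ and $F_C$.
\item[(b)] If two such models are equivalent and logistic/Cox, and one of them satisfies (A4), then they have the same $\gamma$, $\beta$, $\Lambda$, $\theta(\cdot)$ and $F_C$.
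\item[(c)] Let the family be Frank or Clayton(180), let $x_1\in\X\setminus\{x_0\}$, and fix all components of a model except $F_C(\cdot|x_1)$. For any $0<t_1<t_2<t_3<\tau$ there is a Lebesgue null set $\mathcal N\subset\mathbb R^3$ such that, if $(F_C(t_j|x_1))_{j=1,2,3}\notin\mathcal N$, then no other model in the class is equivalent to this one.
\end{itemize}
\end{Theorem}

In (a) and (c), none of the five unknown functions has a parametric form. Part (a) says that the data determine all of them up to a single real number. Part (c) says that this number is generically determined as well.

\begin{Theorem}[Ordered families]\label{thm3}
The Gaussian and Frank families are ordered. So are the Clayton, Gumbel and Joe families and each of their three rotations.
\end{Theorem}

Rivest and Wells \cite{RW} proved that the recovered margin is monotone in the dependence when the \textit{survival} copula is Archimedean; see also \cite[Lemma 2]{LW}. They use a closed formula, which is not available for the Gaussian family or for most of the other families above. We use instead a comparison argument (Lemma \ref{comp}) in the spirit of the uniqueness proof of Zheng and Klein \cite{ZK}.

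\begin{Theorem}[Failure of identification]\label{thm4}
In each of the following cases, there are censoring distributions $F_C(\cdot|x)$ and $\tilde F_C(\cdot|x)$ with support $[0,\infty)$ that make the two models equivalent. In (a)--(c) the copulas are Clayton(180), with any constant parameters $0<\theta<\tilde\theta$, so (A2) holds.
\begin{itemize}
\item[(a)] (No restriction on the incidence.) Take any $(p,r,\Lambda)$ as in \eqref{model} and any $c>1$ with $cp<1$. Let $\tilde p=cp$, $\tilde r=r$ and $\tilde\Lambda=\Lambda-(1-1/c)(1-e^{-\Lambda})$.
\item[(b)] (No cure threshold.) Take a logistic/Cox model with $\tau=\infty$ and $p<1/2$ on $\X$. Let $\tilde\gamma=-\gamma$, $\tilde\beta=\beta+\gamma_1$ and $\tilde\Lambda=\exp(\gamma_0+\gamma_1^\top x_0)\Lambda$.
\item[(c)] (No cure fraction.) Take $p=\tilde p=1$, $\tau=\infty$, and any $r$ and $\Lambda$. Let $\tilde r=r$ and $\tilde\Lambda=\Lambda+\Lambda^2/2$.
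\item[(d)] (No condition at the origin.) Take any $(p,r,\Lambda)$ as in \eqref{model} and any function $\tilde p$ with $p<\tilde p<1$. Let $\tilde r=r$ and $\tilde\Lambda=\Lambda$, and use Gumbel(180) copulas with $\theta=1$ and $\tilde\theta=2$.
\end{itemize}
\end{Theorem}

Part (a) shows that the constant in Theorem \ref{thm1}(a) and the exceptional set in Theorem \ref{thm2}(c) cannot be removed. Together with those theorems, it gives an exact criterion for the Clayton(180) family. Under (A3), a model with $p$ restricted to a class $\mathcal P$ is identified at all its points if and only if no two distinct members of $\mathcal P$ are proportional.

In part (b), the probabilities of being cured and of being susceptible are interchanged. This happens even with continuous covariates and unlimited follow-up. Part (c) shows that, with an unspecified censoring law, the ordinary Cox model identifies neither the association nor the baseline hazard. With $\Lambda(t)=t$, it is a counterexample to Proposition 2 in the arXiv version of \cite{LW}.

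Two ingredients of Theorem \ref{thm1} have precedents. Limits at the origin are used in \cite{HH,CVK}, and in \cite{DEVK} they identify the incidence for parametric margins. The recovery of a logistic probability from a multiple of it is known from case-control and use-availability sampling \cite{LI,LK}. To our knowledge, the use of the approach to the cure threshold under dependent censoring is new. Theorem \ref{thm4}(b) shows that limits at the origin cannot replace it.

\section{Parameter estimation}\label{sec4}

Although the proof of identification uses two limits, estimation at the parametric rate is possible. Consider an i.i.d.\ sample of size $n$ from the logistic/Cox model, with $\X=\{x_0,\dots,x_m\}$ and $\Proba(X=x_k)>0$ for each $k$. Every stratum has its own association parameter $\theta_k=\theta(x_k)$ and its own censoring distribution. The parameter $\alpha=(\theta_0,\dots,\theta_m,\gamma,\beta)$ ranges over a compact rectangle $A$, with the $\theta_k$ in the interior of $\Theta$.

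For given $\theta$, let $\hat F_k(\cdot;\theta)$ be the copula-graphic estimator of \cite{ZK}, computed from the $n_k$ observations in stratum $k$. It is constructed as follows. Start from $(u,v)=(0,0)$. At the $i$th smallest observation, increase $u$ if it is an event, and $v$ otherwise, until $D_\theta(u,v)=i/n_k$. Then $\hat F_k(t;\theta)$ is the value of $u$ at time $t$.

Put $\hat U_k=1-\hat F_k(\cdot;\theta_k)/\hat F_k(\infty;\theta_k)$, and fix $\kappa\ge2\max_{k,\alpha\in A}r_\beta(x_k)$. Define
\begin{equation}\label{Psi}
\Psi_n(\alpha)=\Big(\big\{\hat F_k(\infty;\theta_k)-p_\gamma(x_k)\big\}_{k=0}^m,\ \big\{\hat U_k^{\kappa/r_\beta(x_k)}-\hat U_0^{\kappa}\big\}_{k=1}^m\Big),
\end{equation}
an element of the Hilbert space $\mathbb R^{m+1}\times L^2([0,\infty),e^{-t}dt)^m$. The first block measures departure from the logistic model, and the second measures departure from proportional hazards. Let $\hat\alpha$ minimise $\|\Psi_n(\alpha)\|$ over $A$. It may be defined arbitrarily if some stratum has no events. No smoothing and no estimate of $\tau$ are required. Minimum distance fitting of copula-graphic estimators was used, without a cure fraction, in \cite{LW}.

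\begin{Theorem}[Asymptotic normality]\label{thm5}
Assume (A3) for the Frank, Joe or Clayton(180) family, and let the true value $\alpha^\circ$ be interior to $A$. Assume also one of the following:
\begin{itemize}
\item[(i)] condition (A4) holds;
\item[(ii)] $\X=\{x_0,x_1\}=\{0,1\}$, the family is Frank or Clayton(180), and $(F_C(t_j|x_1))_{j=1,2,3}$ lies outside a certain null set $\mathcal N'\subset\mathbb R^3$, which depends only on $0<t_1<t_2<t_3<\tau$ and on the other components of the model.
\end{itemize}
Then $\sqrt n(\hat\alpha-\alpha^\circ)$ and the processes $\sqrt n\{\hat F_k(\cdot;\hat\theta_k)-F_T(\cdot|x_k)\}$, $k=0,\dots,m$, converge jointly in distribution to a centred Gaussian limit, with the supremum norm for the processes.
\end{Theorem}

The proof establishes the non-singularity of the relevant derivative, so no separate information condition is needed.

\section{Discussion and future research}\label{sec5}

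Under (A1), (A2) and (A4), the regression coefficients of the logistic/Cox cure model are identified without independent censoring and without a model for the censoring mechanism. A copula family is used only to recover the baseline hazard, the association and the law of $C$.

The assumptions on $T$ are substantive. Proportional hazards is what connects the last events to the first. Identification of a probability level through a logistic link can be weak and sensitive to misspecification \cite{HF}. For this reason the ratios in \eqref{formulas} and Theorem \ref{thm2}(c), which use no link, may be preferable in applications.

We have not studied finite sample behaviour, and we make no claim that $\hat\alpha$ is efficient. Natural next steps are estimation with continuous covariates, asymptotic theory for copulas that are singular at the origin, and optimal rates for the ratios in \eqref{formulas} when no copula family is assumed.

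\section*{Appendix: Proofs}
\setcounter{equation}{0}\setcounter{Theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\theTheorem}{A.\arabic{Theorem}}

We omit $x$ when it is fixed, and write $F$ for $F_T$ and $\eta(x)$ for $\gamma_0+\gamma_1^\top x$. Condition (A4) is used through the following fact:
\begin{equation}\label{design}
\text{if $f''$ has a constant strict sign on an interval containing $\eta(\X)$, then $f\circ\eta$ is not affine on $\X$.}
\end{equation}
Indeed, its second divided difference along the three collinear points, or its mixed difference over the four points, is non-zero.

\begin{proof}[Proof of Theorem \ref{thm1}]
(a) By \eqref{H1}, (A1) and $\pi\le1$, for each $x$ there is an $\varepsilon>0$ such that
$$\varepsilon p(x)e^{-r(x)\Lambda(t)}\le Q(t|x)\le p(x)e^{-r(x)\Lambda(t)}$$
for $t<\tau$ close to $\tau$. Also $Q(\tau|x)=0$. This gives the formula for $\tau$, and $-\log Q(t|x)=r(x)\Lambda(t)+O(1)$ as $t\uparrow\tau$. Since $\Lambda(t)\to\infty$, the first formula in \eqref{formulas} follows. By (A2), $H_1(t|x)\sim F(t|x)\sim p(x)r(x)\Lambda(t)$ as $t\downarrow0$, which gives the second.

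(b) As $\X$ lies in no affine hyperplane, $\tilde r=r$ implies $\tilde\beta=\beta$. The equality $\tilde p=cp$ reads
$$-\tilde\eta(x)=f\{\eta(x)\},\qquad f(z)=\log(1-c+e^{-z})-\log c .$$
On the interval where $f$ is defined, $f''(z)=(1-c)e^{-z}/(1-c+e^{-z})^2$. Since $\tilde\eta$ is affine, \eqref{design} forces $c=1$. Hence $\tilde\gamma=\gamma$.
\end{proof}

\begin{Lemma}[Comparison]\label{comp}
Fix $x$, and consider two equivalent models \eqref{model} satisfying (A3). Write $G=G_{\theta(x)}$ and $\tilde G=G_{\tilde\theta(x)}$. If $\tilde G\le G$, then $\tilde F\ge F$. If $\tilde G<G$ on $0<u<y<1$, then $\tilde p(x)>p(x)$.
\end{Lemma}

\begin{proof}
Both thresholds equal the right endpoint $\tau$ of the support of $dH_1$. Suppose that $\tilde F(t)<F(t)$ for some $t\le\tau$. Let $s$ be the last time before $t$ at which $\tilde F=F$, and put $u_0=F(s)$. Since $\tilde F<F$ on $(s,t]$, we have $\tilde F^{-1}(u)>F^{-1}(u)$ for $u_0<u\le\tilde F(t)$. Now use \eqref{ode}, together with the facts that $\tilde G\le G$, that $G$ is non-increasing in $y$, and that $G>0$:
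\begin{align*}
H_1(t)-H_1(s)&=\int_{u_0}^{\tilde F(t)}\tilde G\big[u,H\{\tilde F^{-1}(u)\}\big]du
\le\int_{u_0}^{\tilde F(t)}G\big[u,H\{F^{-1}(u)\}\big]du\\
&<\int_{u_0}^{F(t)}G\big[u,H\{F^{-1}(u)\}\big]du=H_1(t)-H_1(s).
\end{align*}
This contradiction proves that $\tilde F\ge F$.

Next let $\tilde G<G$ on the triangle, and suppose that $\tilde F(\tau)=F(\tau)=p$. By (A3), $0<p<H(\tau)<1$. By continuity, $\tilde G(\tilde F,H)<G(F,H)$ on some interval $[t,\tau]$ with $t<\tau$. Therefore
$$p-\tilde F(t)=\int_t^\tau\frac{dH_1}{\tilde G(\tilde F,H)}>\int_t^\tau\frac{dH_1}{G(F,H)}=p-F(t),$$
which contradicts $\tilde F\ge F$.
\end{proof}

The Frank and Clayton(180) families have Archimedean survival copulas, with generator $\int_s^1w_\theta$, where $w_\theta(s)=1/\int_0^se^{\theta z}dz$ and $w_\theta(s)=s^{-1-\theta}$, respectively. Differentiation gives
\begin{equation}\label{w}
G_\theta(u,y)=\frac{w_\theta(1-u)}{w_\theta(1-y)},\qquad \partial_\theta\partial_s\log w_\theta(s)<0 .
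\end{equation}
The inequality holds because $\partial_s\log w_\theta(s)$ equals $-1/\int_0^se^{-\theta z}dz$ and $-(1+\theta)/s$, respectively.

\begin{proof}[Proof of Theorem \ref{thm2}]
(a) Theorem \ref{thm1}(a) gives $\tilde r=r$ and $\tilde p=p$. If $\tilde\theta(x)\ne\theta(x)$, then Lemma \ref{comp}, with the models interchanged if necessary, gives $\tilde p(x)\ne p(x)$. Hence $\tilde\theta(x)=\theta(x)$ for all $x$. The first part of the lemma, applied in both directions, gives $\tilde F=F$, and so $\tilde\Lambda=\Lambda$. Finally, $H=D_{\theta(x)}(F,F_C)$ determines $F_C$.

(b) Combine (a) with Theorem \ref{thm1}(b).

(c) Consider a different but equivalent model, and write $\vartheta_k=\tilde\theta(x_k)$ and $\theta_k=\theta(x_k)$. We have $\vartheta_1\ne\theta_1$, for otherwise Lemma \ref{comp} gives $\tilde p(x_1)=p(x_1)$ and (a) applies.

The observed law at $x_0$ is fixed. At $x_0$, \eqref{ode} and \eqref{w} give
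$$\int_{1-\tilde F(t|x_0)}^1w_{\vartheta_0}(s)\,ds=\int_0^tw_{\vartheta_0}\{1-H(s|x_0)\}\,dH_1(s|x_0).$$
So, for each $t\le\tau$, $\tilde F(t|x_0)$ is a smooth function of $\vartheta_0$ that does not involve $F_C(\cdot|x_1)$. For $0<t<\tau$ the same then holds for $c=\tilde F(\tau|x_0)/p(x_0)$ and for $\tilde\Lambda(t)$. By Theorem \ref{thm1}(a) it holds for $\tilde F(t|x_1)$. It also holds for the continuous densities $\rho_k=d\tilde F(\cdot|x_k)/dF(\cdot|x_k)$, because
$$\rho_0=\frac{G_{\theta_0}(F,H)}{G_{\vartheta_0}(\tilde F,H)}\bigg|_{x=x_0},\qquad
\rho_1=\rho_0\exp\big[\{r(x_1)-1\}(\Lambda-\tilde\Lambda)\big].$$
Now equate the two expressions for $dH_1$ at $x_1$. With $S=1-H(t|x_1)$, we obtain
\begin{equation}\label{exc}
\frac{w_{\vartheta_1}(S)}{w_{\theta_1}(S)}=\rho_1(t)\,\frac{w_{\vartheta_1}\{1-\tilde F(t|x_1)\}}{w_{\theta_1}\{1-F(t|x_1)\}},
\end{equation}
first almost everywhere and then, by continuity, for all $0<t<\tau$.

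By \eqref{w}, the left side has a non-vanishing derivative in $S$. Consider the pairs $(\vartheta_0,\vartheta_1)$ with $\vartheta_1\ne\theta_1$ and $cp(x_1)<1$ for which \eqref{exc} has a solution $S\in(0,1)$ at each of $t_1,t_2,t_3$. By the implicit function theorem they form an open subset of $\mathbb R^2$, on which the three solutions are unique and smooth. Their image in $\mathbb R^3$ is a null set. Finally, $v\mapsto1-D_{\theta_1}\{F(t_j|x_1),v\}$ is a diffeomorphism on $(0,1)$. Take for $\mathcal N$ the preimage of that null set, together with the coordinate planes.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
The Frank family is ordered by \eqref{w}. For the other families, let a dot denote $\partial_\theta$ and put $R=\dot\C/(1-\partial_2\C)$. Differentiating $D_\theta(u,v_\theta)=y$ gives $\dot v_\theta=R$. Hence
\begin{equation}\label{crit}
\dot G=-\partial_1\dot\C-R\,\partial_1\partial_2\C=-(1-\partial_2\C)\,\partial_1R .
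\end{equation}
It therefore suffices to show that $\partial_1R$ has a constant strict sign for $\theta$ in the interior of $\Theta$. An endpoint of $\Theta$ is then included by continuity.

For the Gaussian family, let $\phi$ and $\Phi$ be the standard normal density and distribution function, and let $z=\{\Phi^{-1}(u)-\theta\Phi^{-1}(v)\}/\sqrt{1-\theta^2}$. By Plackett's identity, $\dot\C$ is the bivariate normal density at $(\Phi^{-1}(u),\Phi^{-1}(v))$. Also $\partial_2\C=\Phi(z)$. Thus
$$R=\frac{\phi\{\Phi^{-1}(v)\}}{\sqrt{1-\theta^2}}\cdot\frac{\phi(z)}{1-\Phi(z)},$$
and $\partial_1R>0$ because the normal hazard rate has a positive derivative.

Now let $\K$ be an Archimedean copula with strict generator $\varphi$. Put
$$P_1=\dot\K/(1-\partial_2\K),\qquad P_2=\dot\K/\partial_2\K .$$
For the rotations by $0$, $90$, $180$ and $270$ degrees, $R(u,v)$ equals, respectively,
$$P_1(u,v),\qquad-P_2(1-u,v),\qquad P_2(1-u,1-v),\qquad-P_1(u,1-v).$$
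So it is enough to prove $\partial_1P_1>0$ and $\partial_1P_2<0$. Fix $b=\varphi(v)$, and let $a=\varphi(u)$, $z=a+b$, $q=\dot\varphi\circ\varphi^{-1}$ and $W=-\varphi'\circ\varphi^{-1}$. Differentiating $\varphi(\K)=\varphi(u)+\varphi(v)$ gives $\dot\K=N(a)/W(z)$ and $\partial_2\K=W(b)/W(z)$, where
$$N(a)=q(a+b)-q(a)-q(b).$$
With $M(a)=W(a+b)-W(b)$, we get $P_1=N/M$ and $P_2=N/W(b)$. In all three families $N(0+)=M(0+)=0$. We check below that $N'>0$, $M'>0$, and $N'/M'$ is strictly decreasing. Then $N/M>N'/M'$, so $(N/M)'<0$. Since $da/du<0$, both required inequalities follow.

\textit{Clayton.} Here $\varphi(u)=u^{-\theta}-1$, $\theta q(z)=(1+z)\log(1+z)$ and $W(z)=\theta(1+z)^{1+1/\theta}$. Hence
$$\theta N'=\log\Big(1+\frac b{1+a}\Big),\qquad M'=(1+\theta)(1+z)^{1/\theta}.$$

\textit{Gumbel.} Here $\varphi(u)=(-\log u)^\theta$, $\theta q(z)=z\log z$ and $W(z)=\theta z^{1-1/\theta}\exp(z^{1/\theta})$. Hence
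$$\theta zN'=\sum_{j\ge1}\frac{b^j}{jz^{j-1}},\qquad zM'=\{(\theta-1)z^{1-1/\theta}+z\}\exp(z^{1/\theta}).$$

\textit{Joe.} Here $\varphi(u)=-\log\{1-(1-u)^\theta\}$. With $\xi=1-e^{-z}$, we have $\theta q(z)=(e^z-1)\log\xi$ and $W(z)=\theta\xi^{1-1/\theta}e^z$. Since $\theta q'(z)=-\sum_{j\ge1}e^{-jz}/(j+1)$, we get $\theta N'=\sum_{j\ge1}b_je^{-jz}$, where $b_j=(e^{jb}-1)/(j+1)$. The sequence $b_j$ increases strictly from $b_0=0$. Hence
$$\theta\xi N'=\sum_{j\ge1}(b_j-b_{j-1})e^{-jz},\qquad \xi M'=(\theta-1)\xi^{1-1/\theta}+\theta\xi^{2-1/\theta}e^z .$$

In each of the three displays, the left expression is positive and strictly decreasing in $a$, and the right expression is positive and increasing. Their ratio is $\theta N'/M'$. This completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm4}]
Fix $x$. For (a)--(c), let $\rho=d\tilde F/dF$, and define $B>0$ on $[0,\tau)$ by
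\begin{equation}\label{B}
B^{\tilde\theta-\theta}=\rho\,\Big(\frac{1-F}{1-\tilde F}\Big)^{1+\tilde\theta}.
\end{equation}
In case (a), $\rho=\{c-(c-1)e^{-\Lambda}\}e^{r(\Lambda-\tilde\Lambda)}$ increases strictly from $1$ to a finite limit. In case (b), $\rho=\exp\{(1-e^\eta)r\Lambda\}$ increases strictly from $1$ to $\infty$, because $\eta<0$. In both cases $\rho\ge1$ implies $\tilde F\ge F$ and $d\tilde F/(1-\tilde F)\ge dF/(1-F)$, so $(1-F)/(1-\tilde F)$ is non-decreasing. In case (c), the right side of \eqref{B} is $(1+\Lambda)\exp(\tilde\theta r\Lambda^2/2)$. In case (a), put $B(t)=B(\tau-)e^{t-\tau}$ for $t\ge\tau$. In all three cases, $B$ is now continuous and increases strictly from $1$ to $\infty$ on $[0,\infty)$.

Let $S=(1-F)/B$, and define $F_C$ by
$$(1-F_C)^{-\theta}-1=S^{-\theta}-(1-F)^{-\theta}=(1-F)^{-\theta}(B^\theta-1).$$
This is a continuous, strictly increasing and proper distribution function. Under the Clayton(180) copula with parameter $\theta$, it gives $H=1-S$ and
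$$dH_1=\Big(\frac S{1-F}\Big)^{1+\theta}dF=\Big(\frac S{1-\tilde F}\Big)^{1+\tilde\theta}d\tilde F,$$
where the second equality is \eqref{B}. Consequently
$$d\{S^{-\tilde\theta}-(1-\tilde F)^{-\tilde\theta}\}=\tilde\theta S^{-1-\tilde\theta}dH_0\ge\theta S^{-1-\theta}dH_0=d(1-F_C)^{-\theta}.$$
So the equation $(1-\tilde F_C)^{-\tilde\theta}-1=S^{-\tilde\theta}-(1-\tilde F)^{-\tilde\theta}$ also defines a continuous, strictly increasing and proper distribution function. The second model then has the same $H$ and $H_1$.

(d) Put $L=-\log(1-F)$ and $\tilde L=-\log(1-\tilde F)$. On $[0,\tau]$ let
$$B=\frac{d\tilde L}{dL}=\frac{\tilde p(1-F)}{p(1-\tilde F)},$$
which is increasing and larger than $1$. Extend $B$ beyond $\tau$ as before. Give $C$ the cumulative hazard $B\tilde L-L$ in the first model, and $\tilde L\sqrt{B^2-1}$ in the second. Both increase strictly from $0$ to $\infty$; for the first, note that its differential is $\tilde L\,dB+(B^2-1)dL$. Both models give $1-H=\exp(-B\tilde L)$. The first gives $dH_1=(1-H)dL$, and the second gives $dH_1=(1-H)\,d\tilde L/B$, which is the same.
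\end{proof}

\begin{proof}[Proof of Theorem \ref{thm5}]
For the three families, $\C_\theta(u,v)$ extends smoothly across the edges $u=0$ and $v=0$, and both partial derivatives are less than $1$ on $[0,1)^2$. Fix $y^*$ with $\max_kH(\tau|x_k)<y^*<1$. By the implicit function theorem, $g=1/G_\theta(u,y)$ is smooth in $(\theta,u,y)$ on a neighbourhood of $0\le u\le y\le y^*$. We have $g=1$ when $u=y$. By the proof of Theorem \ref{thm3}, $\partial_\theta g>0$ when $0<u<y$. All the distribution functions of $T$ below are constant after $\tau$, so we work on $[0,\tau]$.

\textit{Step 1: the population criterion.} In stratum $k$, consider the equation
\begin{equation}\label{pop}
F_k(t;\theta)=\int_0^tg\{\theta,F_k(s;\theta),H(s)\}\,dH_1(s).
\end{equation}
First solve it with $u$ replaced by its projection onto $[0,y]$, which gives a Lipschitz equation. Since $g=1$ on the diagonal and $dH_1\le dH$, the solution satisfies $0\le F_k\le H$. Thus \eqref{pop} has a unique solution, and it is smooth in $\theta$.

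The function $v=v_\theta(F_k,H)$ satisfies $\partial_2D_\theta\,dv=dH_0$. It is therefore a censoring distribution function, with $0<v(\tau)<1$. Together with $F_k(\cdot;\theta)$ and $\C_\theta$, it reproduces the observed law in stratum $k$.

Define $U_k$ and $\Psi$ as in \eqref{Psi}, with $F_k$ in place of $\hat F_k$. The map $(z,e)\mapsto z^e$ is continuously differentiable on $[0,1]\times[2,\infty)$, so $\Psi$ is continuously differentiable. Clearly $\Psi(\alpha^\circ)=0$. Conversely, if $\Psi(\alpha)=0$, then the functions $F_k(\cdot;\theta_k)$ form a logistic/Cox model with baseline $-\log U_0$. This model satisfies (A2) and (A3), and it is equivalent to the true one. Theorem \ref{thm2}(b) or (c) gives $\alpha=\alpha^\circ$, provided that we take $\mathcal N'\supset\mathcal N$ in case (ii).

\textit{Step 2: the derivative $\dot\Psi$ of $\Psi$ at $\alpha^\circ$ is injective.} At the true parameter, $\dot F_k=\partial_\theta F_k$ solves
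\begin{equation}\label{lin}
d\dot F_k=(\partial_\theta\log g+\dot F_k\,\partial_u\log g)\,dF_k,\qquad\dot F_k(0)=0,
\end{equation}
with the derivatives evaluated at $(\theta_k,F_k,H)$. The density $d\dot F_k/dF_k$ is continuous on $[0,\tau]$ and vanishes at $0$. Moreover, $\partial_\theta g\ge0$ along the path, with strict inequality near $\tau$ by (A3). Variation of constants gives $\dot F_k(\tau)>0$.

Let $(d_0,\dots,d_m,\dot\gamma,\dot\beta)$ lie in the kernel of $\dot\Psi$. Write $p_k=p(x_k)$, $r_k=r(x_k)$, $J_k=d_k\dot F_k$ and
$$e_k=(1-p_k)(\dot\gamma_0+\dot\gamma_1^\top x_k).$$
The first block of $\Psi$ gives $J_k(\tau)=e_kp_k$. By the second block and continuity in $t$, the directional derivative of $-\log U_k(t)/r_\beta(x_k)$ is a function $\ell(t)$ on $[0,\tau)$ that does not depend on $k$. Differentiating $F_k=F_k(\tau)(1-U_k)$, we obtain
\begin{equation}\label{J}
J_k=e_kF_k+(p_k-F_k)\,r_k\{\ell+\dot\beta^\top(x_k-x_0)\Lambda\}.
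\end{equation}
By \eqref{lin}, $J_k(\tau)-J_k(t)=O\{p_k-F_k(t)\}$. Hence the term in braces in \eqref{J} is bounded as $t\uparrow\tau$, for each $k$. Taking $k=0$ shows that $\ell$ is bounded. Since $\Lambda\to\infty$, it follows that $\dot\beta^\top(x_k-x_0)=0$ for all $k$, and so $\dot\beta=0$.

As $t\downarrow0$, we have $J_k=o(\Lambda)$ and $F_k\sim p_kr_k\Lambda$. So \eqref{J} gives $e_k=-\lim_{t\downarrow0}\ell(t)/\Lambda(t)$, a number $e_*$ that is free of $k$. If $e_*=0$, then $\dot\gamma=0$, and $d_k\dot F_k(\tau)=0$ gives $d_k=0$. It remains to exclude $e_*\ne0$.

In case (i), we have $\dot\gamma_0+\dot\gamma_1^\top x_k=e_*[1+\exp\{\eta(x_k)\}]$ for all $k$. For $e_*\ne0$ this contradicts \eqref{design}.

In case (ii), rescale so that $e_*=1$. Then $d_0=p_0/\dot F_0(\tau)$. By \eqref{J}, the functions $\ell$ and $J_1$ are determined by the components of the model other than $F_C(\cdot|x_1)$. Also $d_1\ne0$. By \eqref{w} and \eqref{lin}, at $\theta=\theta_1$ and for $0<t<\tau$,
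$$\partial_\theta\log w_\theta\{1-H(t|x_1)\}=\partial_\theta\log w_\theta(1-F_1)+\frac1{d_1}\Big\{\frac{dJ_1}{dF_1}-J_1\,(\partial_s\log w_\theta)(1-F_1)\Big\}.$$
The left side has a non-vanishing derivative in $H(t|x_1)$, while the right side involves $F_C(\cdot|x_1)$ only through the number $d_1$. Thus $(H(t_j|x_1))_{j=1,2,3}$ lies in the preimage of a line under a diffeomorphism, which is a null set. We obtain $\mathcal N'$ by adding to $\mathcal N$ the corresponding null set of values of $(F_C(t_j|x_1))_{j}$.

\textit{Step 3: expansion of the copula-graphic estimator.} Fix a stratum and omit $k$ from the functions. Let $\hat H$ and $\hat H_1$ be the empirical versions of $H$ and $H_1$ in this stratum. All bounds below are uniform in $t\le\tau$ and in $\theta$. With probability tending to one, $\hat H(\tau)\le y^*$. During an event step of the construction, $du/dy=g(\theta,u,y)$ and $y$ increases by $1/n_k$. Therefore
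$$\hat F(t;\theta)=\int_0^tg(\theta,\hat F_-,\hat H_-)\,d\hat H_1+O_P(n^{-1}),$$
where the subscript denotes a left limit. Put $E=\hat F-F$ and
$$b_n=g(\theta,\hat F_-,\hat H_-)-g(\theta,F,H),\qquad Z(t)=\int_0^tg(\theta,F,H)\,d(\hat H_1-H_1).$$
Then $E(t)=\int_0^tb_n\,d\hat H_1+Z(t)+O_P(n^{-1})$. Integration by parts gives $Z=O_P(n^{-1/2})$. Since $g$ is Lipschitz, the discrete Gronwall inequality gives $E=O_P(n^{-1/2})$.

The functions $b_n1_{[0,t]}$ have uniformly bounded variation and tend uniformly to zero in probability. A uniformly bounded class of functions with uniformly bounded variation is Donsker \cite[Example 19.11]{vdV}. By asymptotic equicontinuity, $\int_0^tb_n\,d(\hat H_1-H_1)=o_P(n^{-1/2})$. A Taylor expansion of $b_n$ now yields
$$E(t)=\int_0^t\{E\,\partial_ug+(\hat H-H)\,\partial_yg\}\,dH_1+Z(t)+o_P(n^{-1/2}).$$
Solving this linear Volterra equation, we find
\begin{equation}\label{exp}
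\hat F(\cdot;\theta)-F(\cdot;\theta)=\mathcal L_\theta(\hat H-H,\hat H_1-H_1)+o_P(n^{-1/2}).
\end{equation}
Here $\mathcal L_\theta$ is a bounded linear operator for the supremum norm. It is norm-continuous in $\theta$, because $\partial_ug$ and $\partial_yg$ along the path are continuous in $\theta$ in supremum norm, and $g(\theta,F,H)$ is continuous in $\theta$ in variation norm.

\textit{Step 4: conclusion.} This is the usual minimum distance argument \cite{Pollard}. By \eqref{exp} and the smoothness noted in Step 1, $\sup_A\|\Psi_n-\Psi\|=O_P(n^{-1/2})$. For the same reasons, any random sequence $\alpha_n\to\alpha^\circ$ in probability satisfies
\begin{equation}\label{equi}
\Psi_n(\alpha_n)=\Psi(\alpha_n)+\Psi_n(\alpha^\circ)+o_P(n^{-1/2}).
\end{equation}
Since $\|\Psi_n(\hat\alpha)\|\le\|\Psi_n(\alpha^\circ)\|$, we get $\|\Psi(\hat\alpha)\|=O_P(n^{-1/2})$. Step 1 and compactness give consistency. Step 2 then gives $\hat h=\hat\alpha-\alpha^\circ=O_P(n^{-1/2})$.

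Let $h_n=-(\dot\Psi^*\dot\Psi)^{-1}\dot\Psi^*\Psi_n(\alpha^\circ)$, where the star denotes the adjoint. Comparing the criterion at $\hat\alpha$ and at $\alpha^\circ+h_n$, and using \eqref{equi}, we obtain
$$\|\dot\Psi(\hat h-h_n)\|^2=\|\dot\Psi\hat h+\Psi_n(\alpha^\circ)\|^2-\|\dot\Psi h_n+\Psi_n(\alpha^\circ)\|^2\le o_P(n^{-1}).$$
Thus $\hat h=h_n+o_P(n^{-1/2})$. Moreover, by \eqref{exp},
$$\hat F_k(\cdot;\hat\theta_k)-F_T(\cdot|x_k)=\mathcal L_{\theta_k}(\hat H-H,\hat H_1-H_1)+(\hat\theta_k-\theta_k)\dot F_k+o_P(n^{-1/2}).$$
Up to $o_P(n^{-1/2})$, all the estimation errors are therefore bounded linear functions of the differences $\hat H-H$ and $\hat H_1-H_1$ in the $m+1$ strata. Donsker's theorem completes the proof.
\end{proof}

\end{document}
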